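\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[title]{appendix}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}[thm]
\newenvironment{pf}{\par\noindent\textit{Proof:} }{\par$\blacksquare$\par\medskip}

\title{\scshape The Take That Stops a Syndicate:\\ Sharp Thresholds for Pools with a Quick-Pick Crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Moffitt and Ziemba showed that a syndicate holding one of each ticket beats an uncoordinated crowd in an equiprobable lottery with no take. We determine how large such an edge can be in a \emph{ranked pool}, which has an arbitrary scoring rule and arbitrary nonincreasing prizes, fixed in advance as fractions of the jackpot. Tickets are indivisible, and a crowd of known size picks independently from one distribution, the quick pick. With no carryover and a take of $1/e$, every ranked pool has a quick pick against which no syndicate of any size has a positive expected gain. For every smaller take and every large crowd, there is a ranked pool in which an explicit random bet profits against all quick picks. The threshold is $22.98\%$ for lotteries whose prize tiers are shared equally among matching tickets, and $1/2$ for the class of all rules under which further sales never raise a ticket's share. The value $1/e$ and its sharp extension to carryovers come from a characterization of all bounds on the syndicate's share, as a function of its relative size, that can be enforced in every ranked pool.
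\end{abstract}

\section{Introduction}

We find the smallest take that protects every betting pool of a given kind from a coordinated syndicate. For a numerical case, let $1{,}000$ people each buy a \$1 quick pick, and let the sponsor keep a third of all money bet. In a $1{,}000$ number lottery, the ``trump ticket'' studied by \citet{MZa}, one copy of every number, collects $63.2\%$ of the jackpot on average. That is far more than its half of the stakes, but it is only \$843 on a bet of \$1,000. We will see that no lottery of this kind does much better: against a suitable quick pick, every bet loses at least $13\%$.

Now change the rules. Each ticket names a range for a random number, and the narrowest correct range wins. With the same crowd and the same take, a mechanical strategy earns more than $4\%$ of its expected stake, \emph{however the quick-pick machine is programmed}. The rules of the pool therefore matter a great deal, and one may ask whether some rules let a syndicate overcome any take at all.

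Throughout, tickets are indivisible and a crowd of known size picks independently from a common distribution $q$. The \emph{critical take} of a class of pools is the least take at which, with no carryover, every pool in the class and every crowd size admit a $q$ that leaves no bet with a positive expected gain. We compute it for three nested classes, defined in Section~\ref{S:Pools}.

\begin{center}
\begin{tabular}{lll}
\hline
Class & Payout rule & Critical take\\
\hline
Matching & each tier is shared equally by the tickets that hit it & $0.2298\ldots$\\
Ranked & any scores, any fixed nonincreasing prize fractions & $1/e=0.3678\ldots$\\
Regular & further sales never raise a ticket's expected share & $1/2$\\
\hline
\end{tabular}
\end{center}

\noindent The lower bounds are approached as the crowd grows. In the first two rows the syndicate does not need to know $q$; in the third our construction uses that knowledge.

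The middle row is the main result, and it follows from a more general one. Let the crowd buy $c$ tickets and the syndicate $s$, and let $\varphi$ be a continuous, concave, nondecreasing function with values in $[0,1]$. We prove that every ranked pool has, for every $c$, one quick pick holding the syndicate's expected share to at most $\varphi(s/c)$ for all $s$ at once, if and only if
\begin{equation}
  \int_0^\infty \log\frac{1}{\varphi(\sigma)}\,d\sigma\le 1. \label{E:Criterion}
\end{equation}
Theorem~\ref{T:Curves} also settles the nonconcave case. It follows that a take $x\in(0,1)$ can offset a carryover of up to $(1-x)\,c\,(1/\log(1/x)-1)$ in every ranked pool, and that the coefficient of $c$ cannot be improved (Theorem~\ref{T:Take}).

Lastly, we identify the place of the trump ticket among all pools. If the quick pick may depend on $s$, no single-prize ranked pool guarantees the syndicate more than the equiprobable lottery with $s$ numbers, for any $s$ and $c$. With several prizes the same holds up to a Poisson approximation (Theorem~\ref{T:Known}). The whole gap between $22.98\%$ and $1/e$ is thus the value to the syndicate of concealing its budget.

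\section{Background and Related Work}

\citet{MZa} study pure jackpot lotteries as a game in which the syndicate chooses tickets and the crowd, treated as one player, chooses $q$. We keep that model of the crowd. They show that the trump ticket profits against every $q$ in an equiprobable lottery with no take. Allowing fractional tickets, they also argue that equal probabilities suit the syndicate best and that proportional betting is asymptotically the crowd's best defense. Theorems~\ref{T:Matching} and~\ref{T:Known} give whole-ticket counterparts for much larger classes of pools. In a companion paper, \citet{MZb} ask how a sponsor can discourage syndicates, and compare the take with other design features of the Canadian 6/49 Lotto. \citet{KS} propose ticket machines that reduce duplication. Strategies for many entries in bracket pools are studied by \citet{BWB} and \citet{Dec}, and equilibria among single entrants in general closest-guess contests by \citet{Fro}. We know of no earlier sharp bound on a syndicate's edge that is uniform over the rules of the pool.

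The closest mathematical work is in social choice. A single-prize ranked pool is an election in which the tickets are candidates and the drawing is a random voter. The stable lotteries of \citet{CJMW}, in the independent-sampling form of \citet{CRTW}, give a $q$ against which one ticket wins with probability at most $1/(c+1)$. Adding over $s$ tickets gives the curve $\min(1,\sigma)$, which is one solution of \eqref{E:Criterion} and shows that a take of $1/2$ suffices. \citet{CLRVW} generalized stable lotteries by applying an ``activation function'' to a candidate's quantile; see \citet{Cai} and \citet{Shah} for recent developments. Our Lemma~\ref{L:Balanced} is the existence theorem for such lotteries \citep[Theorem~4]{Cai}, with the same proof and with the function allowed to depend on the drawing. The new steps are the choice of a function that controls challengers of all sizes at once, an inequality that handles many prizes (Lemma~\ref{L:Weights}), and the converse.

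Three older ideas also appear. Our quick pick for matching pools is the log-optimal portfolio of \citet{Kelly} and \citet{BC}, known in voting as the Nash product rule \citep{BMS}. The known-budget bound, which equals $1-1/e$ at $s=c$, is a relative of the correlation gap of \citet{ADSY}. Randomizing the size of a stake recalls General Lotto games \citep{Hart}.

\section{Betting Pools}\label{S:Pools}

A \emph{pool} sells tickets $1,\dots,t$ at \$1 each, in any number of copies. If $n=(n_1,\dots,n_t)$ copies are sold, each copy of ticket $i$ receives an expected fraction $\pi_i(n)\ge0$ of the jackpot, where $\sum_i n_i\pi_i(n)\le1$. Our notation is:
\begin{itemize}
\item $c\ge1$, the size of the crowd. Its members pick one ticket each, independently, from a probability vector $q$, the \emph{quick pick}. Their purchases are $K\sim Multin(c,q)$.
\item $b$, the syndicate's \emph{bet}, a vector of nonnegative integers with total $s\ge1$. A random bet is independent of $K$ and of the drawing.
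\item $v=a+(1-x)(s+c)$, the jackpot, where $a\ge0$ is the carryover and $x\in[0,1)$ is the take.
\item $F(b,q)=E\big[\sum_i b_i\,\pi_i(b+K)\big]$, the syndicate's expected \emph{share}. It is a polynomial in $q$.
\item $G(b,q)=vF(b,q)-s$, the expected gain, and $G(b,q)/s$, the expected return.
\end{itemize}

In a \emph{ranked pool} a random drawing $D$, with finitely many values and a known distribution, determines a set of eligible tickets, a score for each ticket, and finitely many prizes $w_1\ge w_2\ge\dots\ge0$ with $\sum_j w_j\le1$. None of these depends on sales. The eligible copies sold are ordered by decreasing score, ties are broken uniformly at random, and place $j$ receives $w_jv$. The pool is \emph{single-prize} if always $w_2=0$. Bracket pools, closest-guess contests and lottos whose jackpot rolls down to the best occupied tier are examples.

A \emph{matching pool} is a ranked pool in which $w_1=1$ and all eligible tickets tie. Pure jackpot lotteries with arbitrary probabilities are matching pools. So are lottos and Pick~6 pools that assign fixed fractions of $v$ to several tiers, without rolldown, since expected shares are unchanged if the drawing selects one tier with probability equal to its fraction. Fixed-dollar prizes are outside the model.

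A pool is \emph{regular} if $\pi_i(n')\le\pi_i(n)$ whenever $n'\ge n$ and $n_i\ge1$. Every ranked pool is regular.

The trump ticket is our benchmark. In the equiprobable lottery with $t=s$ numbers its share is $s^{-1}\sum_i E[1/(1+K_i)]=s^{-1}\sum_i\int_0^1(1-\xi q_i)^c\,d\xi$. By Jensen's inequality the minimum over $q$ is attained at the uniform distribution, and it equals the expression of \citet{MZa},
\begin{equation}
  H(s,c)=\int_0^1\Big(1-\frac{\xi}{s}\Big)^c d\xi=\frac{s}{c+1}\Big(1-\Big(1-\frac1s\Big)^{c+1}\Big). \label{E:H}
\end{equation}
Put
\[
  h(\sigma)=\int_0^1e^{-\xi/\sigma}\,d\xi=\sigma\big(1-e^{-1/\sigma}\big),\qquad h(0)=0.
\]
Then $H(s,c)\le h(s/c)$, and $H(s,c)\to h(\sigma)$ as $c\to\infty$ with $s/c\to\sigma>0$. The function $h$ is increasing, and it is concave because $h''(\sigma)=-\sigma^{-3}e^{-1/\sigma}$. We write
\begin{equation}
  R_0=\max_{\sigma>0}\frac{1+\sigma}{\sigma}\,h(\sigma)=1.2984\ldots \label{E:R0}
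\end{equation}
The maximum is at $\sigma=1/\lambda_0$, where $\lambda_0=1.7932\ldots$ is the positive root of $e^\lambda=1+\lambda+\lambda^2$.

\section{A Simple Range-Guessing Pool}\label{S:Range}

A number $D$ is drawn uniformly from $[0,1)$. For each \emph{level} $k=1,\dots,L$ there are $k$ tickets, the intervals $[(i-1)/k,\,i/k)$ for $i=1,\dots,k$. A ticket is eligible if it contains $D$, its score is its level, and $w_1=1$. Only finitely many outcomes are distinguished, so this \emph{range pool} is a single-prize ranked pool.

Fix any $q$, and let $Q_l$ be its mass on level $l$. Let $\tau_k(d)$ be the probability that a quick pick contains $d$ and has level at least $k$. Its mean over the drawing is $\tau_k=\sum_{l\ge k}Q_l/l$, so
\begin{equation}
  \tau_1\ge\tau_2\ge\dots\ge\tau_L\ge0,\qquad \sum_{k=1}^L\tau_k=\sum_{l=1}^L l\cdot\frac{Q_l}{l}=1. \label{E:Supply}
\end{equation}
A syndicate that buys each ticket of level $k$ once wins outright unless some crowd ticket of level at least $k$ contains $D$. By Jensen's inequality its share $F_k$ satisfies
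\begin{equation}
  F_k\ge E\big[(1-\tau_k(D))^c\big]\ge(1-\tau_k)^c. \label{E:Level}
\end{equation}
The share it needs to break even is $y_k=k/(a+(1-x)(k+c))$, which increases with $k$.

\begin{prop}[A Trump Ticket of Random Size]\label{P:Range}
Suppose that $y_L\le1$ and $\Theta=\sum_{k=1}^L(1-y_k^{1/c})>1$. Let the syndicate buy all of level $k$ with probability proportional to $y_k^{1/c}/k$. Then against every $q$, its expected gain is at least $(c/L)(\Theta-1)$ times its expected stake.
\end{prop}

\begin{pf}
The convex function $r\mapsto r^c$ lies above its tangent at $r=y_k^{1/c}$. By \eqref{E:Level}, the expected gain from level $k$ is therefore
\[
  \frac{k}{y_k}(F_k-y_k)\ \ge\ c\,k\,y_k^{-1/c}\big(1-y_k^{1/c}-\tau_k\big).
\]
Let $Z=\sum_k y_k^{1/c}/k$. Averaging over $k$ and using \eqref{E:Supply} gives an expected gain of at least $c(\Theta-1)/Z$. The expected stake is $\sum_k y_k^{1/c}/Z\le L/Z$.
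\end{pf}

For the example in the introduction, take $c=1000$, $a=0$, $x=1/3$ and $L=2000$. The largest of the $3001$ probabilities of $Bin(3000,1/3)$ is at $1000$, so
\[
  \sum_k\log\frac1{y_k}=\log\left[\binom{3000}{1000}\Big(\frac23\Big)^{2000}\right]\ge\log\frac{3^{1000}}{3001}>1090.
\]
Also $\sum_k\log^2(1/y_k)\le\sum_k\log^2(2000/k)\le4000$. Since $1-e^{-r}\ge r-r^2/2$ for $r\ge0$, we get $\Theta>1.088$. The syndicate earns more than $4.4\%$ of its expected stake after paying a take of one third.

\subsection{Intuition Behind the Larger Edge}

A crowd that knew $k$ could spread its picks over level $k$ and turn the pool into an equiprobable lottery. Not knowing $k$, it must guard every level. Wide tickets are often correct but are easily outranked, and narrow tickets have the opposite defect. Equation~\eqref{E:Supply} says that this leaves the crowd exactly one unit of protection to allocate, while \eqref{E:Level} says that level $k$ requires about $c^{-1}\log(1/y_k)$ of it. With no carryover and a large crowd these requirements add up to about $\log(1/x)$, which exceeds the supply when $x<1/e$. Section~\ref{S:Ranked} shows that no other scores or prizes require a higher take.

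\section{Matching Pools}

In a matching pool, one quick pick works for all sizes of both the syndicate and the crowd. We need a bound on the share of $k$ winning copies.

\begin{lem}[Sharing with a Binomial Crowd]\label{L:Sharing}
If $k\ge1$ and $X\sim Bin(c,u)$ with $u>0$, then $E[k/(k+X)]\le h(k/(cu))$.
\end{lem}

\begin{pf}
Since $k\ge1$, we have $1-r^{1/k}\ge(1-r)/k$ on $[0,1]$. Hence
\[
  E\Big[\frac{k}{k+X}\Big]=\int_0^1E\big[r^{X/k}\big]dr=\int_0^1\big(1-u(1-r^{1/k})\big)^c dr\le\int_0^1e^{-cu(1-r)/k}\,dr=h\Big(\frac{k}{cu}\Big).
\]
\end{pf}

\begin{thm}[The Critical Take for Matching Pools]\label{T:Matching}
In a matching pool let $A_d$ be the set of eligible tickets at drawing $d$, let $p_d=P[D=d]>0$, and let $q$ maximize $\sum_{d:A_d\ne\emptyset}p_d\log q(A_d)$. Then
\[
  F(b,q)\le h(s/c)\qquad\text{for every $c$ and every bet $b$.}
\]
The critical take of matching pools is $1-1/R_0=0.2298\ldots$
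\end{thm}

\begin{pf}
Sums below run over the $d$ with $A_d\ne\emptyset$. For these $q(A_d)>0$, because the maximum is finite. The derivative of the objective in the direction from $q$ toward ticket $i$ is nonpositive, so
\[
  \sum_d p_d\frac{1\{i\in A_d\}}{q(A_d)}\le\sum_dp_d\le1.
\]
Write $b(A_d)$ for the number of eligible copies the syndicate holds. Lemma~\ref{L:Sharing}, together with $h(0)=0$ and the concavity and monotonicity of $h$, gives
\[
  F(b,q)\le\sum_dp_d\,h\Big(\frac{b(A_d)}{c\,q(A_d)}\Big)\le h\Big(\sum_dp_d\frac{b(A_d)}{c\,q(A_d)}\Big)\le h\Big(\frac sc\Big).
\]
When $a=0$ the expected return is thus at most $(1-x)R_0-1$, by \eqref{E:R0}. Conversely, in the equiprobable lottery with $t=\lceil c/\lambda_0\rceil$ the trump ticket has share at least $H(t,c)$ against every $q$. The return it guarantees tends to $(1-x)R_0-1$ as $c\to\infty$.
\end{pf}

In a pure jackpot lottery the maximizer is $q=p$, which is proportional betting. Indivisibility is essential here. A bettor who could place an arbitrarily small amount on every number would collect the whole jackpot, at almost no cost, whenever the crowd missed.

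\section{General Ranked Pools}\label{S:Ranked}

For upper bounds on $F$ we may put a ranked pool in a standard form. Make the ineligible tickets eligible with a score below all others, and raise $w_1$ until $\sum_jw_j=1$. Neither change lowers any payoff. Next let the drawing also select an integer $M$, equal to $m$ with probability $m(w_m-w_{m+1})$. These probabilities sum to one. Paying $1/M$ to each of the first $M$ places gives place $j$ the expected prize $\sum_{m\ge j}(w_m-w_{m+1})=w_j$. So we may assume that \emph{all tickets are eligible and the first $M$ places receive $1/M$ each}, where $M$ is a function of $D$.

Break ties by giving each copy sold an independent uniform label $\xi\in[0,1]$, the smaller label finishing first. Given the drawing, the \emph{position} of a copy of ticket $i$ with label $\xi$ is
\[
  U_i=q(\text{tickets scoring more than }i)+\xi\cdot q(\text{tickets scoring the same as }i).
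\]
Positions are nondecreasing along the finishing order. Given $D$ and $\xi$, each crowd member independently finishes ahead of this copy with probability $U_i$.

Two lemmas prepare for the main theorem. The first is the fixed-point argument for generalized stable lotteries \citep{CLRVW,Cai}.

\begin{lem}[A Balanced Quick Pick]\label{L:Balanced}
For each drawing $d$ let $g_d$ be continuous on $[0,1]$ with $\int_0^1g_d\le1$. Then some $q$ satisfies $E[g_D(U_i)]\le1$ for every ticket $i$.
\end{lem}

\begin{pf}
Let $V_1,\dots,V_t$ be any continuous functions of $q$. Map $q$ to the set of probability vectors supported on the indices that maximize $V_i(q)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, at which
\begin{equation}
  \max_iV_i(q)=\sum_iq_iV_i(q). \label{E:Fixed}
\end{equation}
Take $V_i(q)=E[g_D(U_i)]$. Given $D$, the score classes occupy consecutive subintervals of $[0,1]$ whose lengths are their $q$-masses, so the position of a ticket drawn from $q$ is uniform. The right side of \eqref{E:Fixed} is therefore $E\int_0^1g_D\le1$.
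\end{pf}

With several prizes, the syndicate's tickets can win together and can also displace one another. The second lemma deals with both effects. Fix $m\ge1$, let $X\sim Bin(c,u)$, and define
\[
  P_j(u)=P[X\le m-j]\quad(1\le j\le m),\qquad z_m(u)=\frac1m\sum_{j=1}^mP_j(u)=\frac{E[(m-X)^+]}{m}.
\]
When $M=m$, the syndicate's $j$th best copy wins a prize with probability $P_j(u)$ if its position is $u$. The function $z_m$ is a nonincreasing polynomial with $z_m(0)=1$. It is the expected fraction of the prizes that the crowd leaves unclaimed above position $u$.

\begin{lem}[Weights for Many Prizes]\label{L:Weights}
Let $0\le u_1\le\dots\le u_J\le1$, with $J\le m$ and $z_m(u_J)>0$, and put $\nu_j=P_j(u_j)/(m\,z_m(u_j))$. Then
\[
  \sum_{j=1}^J\nu_j\le1\qquad\text{and}\qquad \nu_j\le\frac{-z_m'(u_j)}{c\,z_m(u_j)}\quad\text{for each }j.
\]
\end{lem}

\noindent Appendix~\ref{A:Weights} has the proof.

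\subsection{The Syndicate's Budget Is Unknown}

Call a continuous nondecreasing function $f:[0,\infty)\to[0,1]$ a \emph{share curve}. It is \emph{enforceable} in a class of pools if, for every pool in the class and every $c$, there is a $q$ with $F(b,q)\le f(s/c)$ for all bets $b$ of all sizes $s$. A share curve is \emph{admissible} if it is concave and satisfies \eqref{E:Criterion}.

\begin{thm}[The Enforceable Share Curves]\label{T:Curves}
For a share curve $f$ the following are equivalent:
\begin{enumerate}[(i)]
\item $f\ge\varphi$ for some admissible $\varphi$;
\item $f$ is enforceable in ranked pools;
\item $f$ is enforceable in range pools.
\end{enumerate}
In particular, a concave share curve is enforceable in ranked pools exactly when it satisfies \eqref{E:Criterion}.
\end{thm}

\begin{pf}
Clearly (ii) implies (iii). Appendix~\ref{A:Converse} shows that (iii) implies (i). We prove here that every admissible $\varphi$ is enforceable in ranked pools.

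\smallskip
\noindent\emph{Step 1: the inverse curve.} For $\varepsilon>0$ the curve $\min(1,\varphi+\varepsilon)$ is admissible and is positive at $0$. It reaches $1$, since \eqref{E:Criterion} forces $\varphi(\sigma)\to1$. If $q_\varepsilon$ enforces this curve in a given pool, then any limit point of $q_\varepsilon$ as $\varepsilon\to0$ enforces $\varphi$, by the continuity of $F(b,\cdot)$. So assume that $\varphi(0)>0$ and that $\varphi$ reaches $1$.

By concavity, $\varphi$ is strictly increasing until it reaches $1$. Hence
\[
  \psi(z)=\min\{\sigma\ge0:\varphi(\sigma)\ge z\}
\]
is continuous on $[0,1]$ and vanishes on $[0,\varphi(0)]$. The ratio $\psi(z)/z$, read as $0$ at $z=0$, is continuous too. Since $\psi(z)$ is the length of $\{\sigma:\varphi(\sigma)<z\}$, Tonelli's theorem gives
\begin{equation}
  \int_0^1\frac{\psi(z)}{z}\,dz=\int_0^\infty\!\!\int_{\varphi(\sigma)}^1\frac{dz}{z}\,d\sigma=\int_0^\infty\log\frac1{\varphi(\sigma)}\,d\sigma. \label{E:Tonelli}
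\end{equation}

\smallskip
\noindent\emph{Step 2: the quick pick.} For each $m$ define the continuous nonnegative function
\[
  g_m(u)=-z_m'(u)\,\frac{\psi(z_m(u))}{z_m(u)}.
\]
Substituting $z=z_m(u)$ gives $\int_0^1g_m=\int_{z_m(1)}^1\psi(z)z^{-1}dz\le1$, by \eqref{E:Tonelli} and \eqref{E:Criterion}. Lemma~\ref{L:Balanced} now provides a $q$ with
\begin{equation}
  E[g_M(U_i)]\le1\qquad\text{for every ticket }i. \label{E:Price}
\end{equation}
This $q$ was chosen without reference to $s$.

\smallskip
\noindent\emph{Step 3: an arbitrary bet.} Let $b$ have size $s$, and let $\beta+\gamma\sigma$ be a supporting line of $\varphi$ at $\sigma=s/c$. Then $\gamma\ge0$, $\beta\ge\varphi(0)>0$, and
\begin{equation}
  z\le\varphi(\psi(z))\le\beta+\gamma\,\psi(z)\qquad\text{for }0\le z\le1. \label{E:Support}
\end{equation}
Condition on the drawing, with $M=m$, and on the labels of the syndicate's copies. List these copies in finishing order, with positions $u_1\le\dots\le u_s$. The $j$th wins a prize exactly when at most $m-j$ crowd tickets finish ahead of it. The conditional expected share is therefore
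\[
  W=\frac1m\sum_{j\le\min(s,m)}P_j(u_j).
\]
Terms with $z_m(u_j)=0$ vanish and come last. Drop them, and let $j=1,\dots,J$ index the remaining terms, if any. By \eqref{E:Support} and the two inequalities of Lemma~\ref{L:Weights},
\[
  W=\sum_{j=1}^J\nu_j\,z_m(u_j)\ \le\ \beta+\gamma\sum_{j=1}^J\nu_j\,\psi(z_m(u_j))\ \le\ \beta+\frac{\gamma}{c}\sum_{j=1}^sg_m(u_j).
\]
The last sum runs over all the syndicate's copies and does not depend on their order. Taking expectations and using \eqref{E:Price},
\[
  F(b,q)\le\beta+\frac\gamma c\sum_ib_i\,E[g_M(U_i)]\le\beta+\gamma\,\frac sc=\varphi\Big(\frac sc\Big).
\]
\end{pf}

The sponsor's problem is to enforce one particular curve, the syndicate's break-even share.

\begin{thm}[The Critical Take and Carryover for Ranked Pools]\label{T:Take}
For $0<x<1$ let
\[
  \alpha^*(x)=(1-x)\left(\frac{1}{\log(1/x)}-1\right).
\]
\begin{enumerate}[(i)]
\item If $0\le a\le\alpha^*(x)\,c$, then every ranked pool has a quick pick $q$ with $G(b,q)\le0$ for every bet $b$.
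\item Fix $\alpha\ge0$ with $\alpha>\alpha^*(x)$. There is a $\delta>0$ such that for all large $c$, with $a=\alpha c$, some range pool has a random bet whose expected gain is at least $\delta$ times its expected stake against every $q$.
\end{enumerate}
In particular, the critical take of ranked pools is $1/e$.
\end{thm}

\begin{pf}
Write $\alpha=a/c$. The break-even share is $s/v=y(s/c)$, where
\[
  y(\sigma)=\frac{\sigma}{\alpha+(1-x)(1+\sigma)}.
\]
This function is concave and increasing, and it equals $1$ at $\sigma_0=(\alpha+1-x)/x$. Its inverse on $[0,1]$ is $(\alpha+1-x)z/(1-(1-x)z)$. The computation in \eqref{E:Tonelli} gives
\[
  I=\int_0^{\sigma_0}\log\frac1{y(\sigma)}\,d\sigma=\int_0^1\frac{\alpha+1-x}{1-(1-x)z}\,dz=\Big(1+\frac{\alpha}{1-x}\Big)\log\frac1x.
\]
Thus $I\le1$ exactly when $\alpha\le\alpha^*(x)$.

Part (i). The curve $\min(1,y)$ is admissible, so Theorem~\ref{T:Curves} gives a $q$ with $F(b,q)\le s/v$ for every $b$.

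Part (ii). Use Proposition~\ref{P:Range} with $L=\lfloor c\sigma_0\rfloor$. Here $y_k=y(k/c)\le1$ and
\[
  \Theta=\int_0^{L/c}c\Big(1-y\big(\lceil c\sigma\rceil/c\big)^{1/c}\Big)d\sigma.
\]
The integrand is nonnegative and tends to $\log(1/y(\sigma))$ on $(0,\sigma_0)$. By Fatou's lemma, $\liminf_{c\to\infty}\Theta\ge I>1$. Since $c/L\ge1/\sigma_0$, we may take $\delta=(I-1)/(2\sigma_0)$.

Finally, $\alpha^*(x)\ge0$ exactly when $x\ge1/e$, and a bet that profits at a positive take also profits at $x=0$.
\end{pf}

\begin{cor}[The Largest Guaranteed Edge]
With no take and no carryover, every ranked pool has, for every $c$, a quick pick that holds the expected return of every bet to at most $1/(e-1)=58.19\ldots\%$. No smaller constant has this property.
\end{cor}

\begin{pf}
Shares do not depend on the take. Part (i) with $x=1/e$ and $a=0$ says that $F(b,q)\le\frac{e}{e-1}\cdot\frac{s}{s+c}$. Part (ii) with $\alpha=0$ and $x$ just below $1/e$ shows that the factor $e/(e-1)$ cannot be lowered.
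\end{pf}

The bets of several syndicates add up to a single bet, so under part (i) their combined expected gain is also at most zero. The sponsor can also tolerate some uncertainty about the crowd. Crowd tickets beyond a planned number $c_0$ do not raise the syndicate's share, and their net stakes act like a carryover. With $a=0$ and $x\ge1/e$, one quick pick therefore serves all crowd sizes from $c_0$ to $c_0/\log(1/x)$. At a $50\%$ take this allows $44\%$ more sales than planned.

\subsection{The Syndicate's Budget Is Known}

If $q$ may be tailored to $s$, the extra edge in ranked pools disappears.

\begin{thm}[The Trump Ticket Is Extremal]\label{T:Known}
Fix $s\ge1$ and $c\ge1$.
\begin{enumerate}[(i)]
\item Every single-prize ranked pool has a $q$ with $F(b,q)\le H(s,c)$ for all bets of size $s$. In the equiprobable lottery with $s$ numbers, the trump ticket obtains at least $H(s,c)$ against every $q$.
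\item Every ranked pool has a $q$ with $F(b,q)\le h(s/c)$ for all bets of size $s$. If $a=0$, a take of $1-1/R_0$ then leaves none of them a positive expected gain.
\end{enumerate}
\end{thm}

\begin{pf}
Part (i). The standard form has $M=1$. Let $\beta=(1-1/s)^c$ and
\[
  \gamma=\int_0^1\big((1-u)^c-\beta\big)^+du=\frac{H(s,c)-\beta}{s}>0.
\]
Apply Lemma~\ref{L:Balanced} to $g(u)=((1-u)^c-\beta)^+/\gamma$. Given positions $u_1\le\dots\le u_s$, the syndicate's share is $(1-u_1)^c\le\beta+\gamma\sum_jg(u_j)$. Hence $F(b,q)\le\beta+\gamma s=H(s,c)$. The claim about the trump ticket is \eqref{E:H}.

Part (ii). Let $\beta=e^{-c/s}$ and $\gamma=1-\beta+\beta\log\beta=\int_\beta^1\log(1/z)\,dz$. The curve $\varphi(\sigma)=\min(1,\beta+\gamma\sigma)$ satisfies \eqref{E:Criterion} with equality. Theorem~\ref{T:Curves} gives a $q$ with $F(b,q)\le\beta+\gamma s/c=h(s/c)$, and \eqref{E:R0} gives the statement about the take.
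\end{pf}

\section{Regular Pools}

The constant $1/e$ depends on the ranking structure. If we assume only that further sales never help a ticket, then the bound from the stable-lottery argument cannot be improved.

\begin{thm}[The Critical Take for Regular Pools]\label{T:Regular}
Fix $c\ge1$.
\begin{enumerate}[(i)]
\item Every regular pool has a $q$ with $F(b,q)\le\min(1,s/(c+1))$ for every bet $b$.
\item For each $\varepsilon>0$ there is a regular pool in which, for every $q$ and $s$, some bet of size $s$, depending on $q$, has $F(b,q)\ge(1-\varepsilon)\min(1,s/(c+1))$.
\end{enumerate}
Consequently the critical take of regular pools is $1/2$.
\end{thm}

\noindent Appendix~\ref{A:Regular} has the proof.

\section{Conclusion}

The edge that a syndicate can guarantee against a quick-pick crowd of known size has a universal limit. With whole tickets, no take and no carryover, the limit is $29.84\%$ in matching pools, and it is the same in all ranked pools if the syndicate's budget is known. A syndicate that conceals its budget can raise it to $1/(e-1)$, which a take of $1/e$ exactly cancels. These are limits on strategies that need no mistakes by the crowd. A crowd that chooses its own popular tickets may lose more, and we do not claim that each member would prefer the protective quick pick to all other tickets.

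One natural question remains open. A ticket machine could correlate its picks, as \citet{MZa} and \citet{KS} suggest. This cannot remove the need for a take in ranked pools. In the range pool, for any joint distribution of the crowd's tickets with average marginal $q$, a union bound gives $F_k\ge1-c\tau_k$. If no level is profitable, \eqref{E:Supply} then gives $\sum_k(1-y_k)\le c$. With $a=0$, $L=\lfloor c\sigma_0\rfloor$ and $c\to\infty$, this becomes $\log(1/x)\le2(1-x)$, which forces $x>0.2$. The critical take for correlated machines therefore lies between $0.2$ and $1/e$, and we do not know its value.

\begin{appendices}

\section{Proof of Lemma~\ref{L:Weights}}\label{A:Weights}

Let $X\sim Bin(c,u)$ and $X'\sim Bin(c-1,u)$. For any function $\rho$ on the integers, $\frac{d}{du}E[\rho(X)]=c\,E[\rho(X'+1)-\rho(X')]$. With $\rho(k)=(m-k)^+$ this gives
\[
  -z_m'(u)=\frac cm\,P[X'\le m-1]\ \ge\ \frac cm\,P[X\le m-1]\ \ge\ \frac cm\,P_j(u),
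\]
which is the second inequality of the lemma.

For the first, define on $\{u:z_m(u)>0\}$ the tail sums
\[
  T_j(u)=\frac{\sum_{i=j}^mP_i(u)}{m\,z_m(u)}=\frac{E[(m-j+1-X)^+]}{E[(m-X)^+]},\qquad 1\le j\le m+1.
\]
Then $T_1=1$, $T_j\ge0$ and $\nu_j=T_j(u_j)-T_{j+1}(u_j)$.

We claim that each $T_j$ is nonincreasing. For $0<u<1$ put $\eta=\log(u/(1-u))$, and let $Y$ take the values $k=0,\dots,\min(c,m-1)$ with probabilities proportional to $(m-k)\binom ck e^{\eta k}$. Then
\[
  T_j(u)=E[r_j(Y)],\qquad\text{where}\quad r_j(k)=\Big(1-\frac{j-1}{m-k}\Big)^+ .
\]
The derivative of this expectation with respect to $\eta$ is $\mathrm{Cov}(r_j(Y),Y)$. It is nonpositive because $r_j$ is nonincreasing. Continuity extends the claim to $u=0$, and to $u=1$ if $z_m(1)>0$.

Set $u_{J+1}=u_J$. Since $u_j\le u_{j+1}$, the claim gives $T_{j+1}(u_j)\ge T_{j+1}(u_{j+1})$. Therefore
\[
  \sum_{j=1}^J\nu_j\le\sum_{j=1}^J\big(T_j(u_j)-T_{j+1}(u_{j+1})\big)=1-T_{J+1}(u_J)\le1.
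\]
$\blacksquare$

\section{Necessity in Theorem~\ref{T:Curves}}\label{A:Converse}

Let $f$ be enforceable in range pools. For each $c$ take the range pool with $L=c^2$ and a quick pick that enforces $f$ there. Define $\tau_k$ as in Section~\ref{S:Range}, with $\tau_k=0$ for $k>L$.

We first let the syndicate combine two levels $k,l\le L$. Fix $\theta\in[0,1]$, regard $[0,1)$ as a circle, and let $C$ be a uniformly placed arc of length $\theta$. The syndicate buys each level-$k$ ticket that meets $C$ and each level-$l$ ticket that meets the complement of $C$. This costs at most $\theta k+(1-\theta)l+4$. Every point lies in $C$ with probability $\theta$. By the argument for \eqref{E:Level}, the share averaged over $C$ is at least $\theta(1-\tau_k)^c+(1-\theta)(1-\tau_l)^c$. As $f$ is nondecreasing,
\begin{equation}
  f\Big(\frac{\theta k+(1-\theta)l+4}{c}\Big)\ge\theta(1-\tau_k)^c+(1-\theta)(1-\tau_l)^c. \label{E:TwoLevels}
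\end{equation}

Now put $\Lambda_c(\sigma)=c\,\tau_{\lceil c\sigma\rceil}$ for $\sigma>0$. By \eqref{E:Supply}, $\Lambda_c$ is nonincreasing with integral $1$, so $0\le\Lambda_c(\sigma)\le1/\sigma$. Helly's selection theorem gives a subsequence converging pointwise on $(0,\infty)$ to a finite function $\Lambda$, and $\int_0^\infty\Lambda\le1$ by Fatou's lemma. Take $k=\lceil c\sigma_1\rceil$ and $l=\lceil c\sigma_2\rceil$ in \eqref{E:TwoLevels} and pass to the limit along this subsequence. Since $f$ is continuous,
\[
  f\big(\theta\sigma_1+(1-\theta)\sigma_2\big)\ge\theta e^{-\Lambda(\sigma_1)}+(1-\theta)e^{-\Lambda(\sigma_2)}\qquad(\sigma_1,\sigma_2>0,\ 0\le\theta\le1).
\]

Let $\varphi$ be the least concave majorant of $e^{-\Lambda}$ on $(0,\infty)$. In one dimension it is the supremum of such two-point averages, so $\varphi\le f\le1$. A nonnegative concave function on $(0,\infty)$ is continuous and nondecreasing. Extend $\varphi$ to $0$ by its right limit, which preserves $\varphi\le f$. Finally,
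\[
  \int_0^\infty\log\frac1{\varphi(\sigma)}\,d\sigma\le\int_0^\infty\Lambda(\sigma)\,d\sigma\le1,
\]
so $\varphi$ is admissible.

$\blacksquare$

\section{Proof of Theorem~\ref{T:Regular}}\label{A:Regular}

Part (i). Let $V_i(q)$ be the expected share of one copy of ticket $i$ against the crowd alone. If that ticket is itself drawn from $q$, the $c+1$ tickets are exchangeable, so $\sum_iq_iV_i(q)\le1/(c+1)$. By \eqref{E:Fixed}, some $q$ has $V_i(q)\le1/(c+1)$ for all $i$. Regularity gives $F(b,q)\le\sum_ib_iV_i(q)\le s/(c+1)$, and always $F\le1$.

\medskip
\noindent Part (ii). Choose an integer $\ell\ge c^2/\varepsilon$. By \citet{Erdos} there is a finite tournament in which, for every set of at most $\ell$ vertices, some vertex outside the set beats all of them. Take its vertices as the tickets. Given sales $n$, call a ticket $i$ with $n_i\ge1$ \emph{live} if $\sum_{j\ne i}n_j\le c$ and $i$ beats every $j\ne i$ with $n_j\ge2$. Set
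\[
  \pi_i(n)=\frac{1\{i\text{ is live}\}}{\max(c+1,\,n_i)}.
\]
Further sales cannot raise $\pi_i$. We check that the shares total at most one. If some live ticket has $n_i=1$, then at most $c+1$ copies were sold, and each receives at most $1/(c+1)$. Otherwise every live ticket has $n_i\ge2$. Two of them would have to beat each other, so at most one is live, and its copies receive at most $1$ in total. Hence this is a regular pool.

Given $q$, let $S=\{j:q_j\ge1/\ell\}$, which has at most $\ell$ elements. The syndicate buys $s$ copies of a ticket $i\notin S$ that beats all of $S$. The probability that the crowd picks $i$, or picks some ticket outside $S$ more than once, is at most $\big(c+\binom c2\big)/\ell\le\varepsilon$. In every other case $i$ is live and the syndicate's share is $s/\max(c+1,s)=\min(1,s/(c+1))$.

\medskip
\noindent For the critical take, let $a=0$. If $x\ge1/2$, then $v\le(s+c)/2\le\max(s,c+1)$, and part (i) gives $G(b,q)\le0$. If $x<1/2$, part (ii) with $s=c+1$ gives an expected gain of at least $(1-\varepsilon)(1-x)(2c+1)-(c+1)$, which is positive for small $\varepsilon$ and large $c$.

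$\blacksquare$

\end{appendices}

\end{document}
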